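# On the Power of Random Step Sizes in Federated Averaging with Cyclic Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning, groups of clients become available in a cycle that the server cannot reorder. For $n$ groups, $T$ rounds and a Polyak–Łojasiewicz (PL) objective with condition number $\kappa$, Cho et al. bound the error caused by this cycle by a multiple of $\kappa^2n^2/T^2$. We determine how far step sizes can improve this bound. No deterministic schedule gains more than logarithmic factors, even when the global objective is quadratic. Yet a random schedule, drawn without looking at the data, replaces $\kappa^2n^2$ by $\kappa^2$ for quadratic objectives and by $\kappa^2+\kappa n^2$ for convex ones. The client losses may be nonconvex. Both rates are optimal up to constants for long runs, and for general PL objectives $\kappa^2n^2$ cannot be improved. These last three lower bounds hold even for a server that knows every loss function.

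## 1 Introduction

Federated Averaging (FedAvg) [1] trains a model by repeatedly averaging the updates of the available clients. Availability depends on time zones, charging habits and privacy timers, and so it tends to be periodic. Cho et al. [2] model this by *cyclic client participation* (CyCP), in which $n$ groups take turns in a fixed order. If each group participates in full and takes one gradient step, their bound on the error due to inter-group heterogeneity $\alpha$ is

$$\tilde O\!\left(\kappa^2n^2\cdot\frac{\alpha^2}{\mu T^2}\right),$$

where $\mu$ is the PL constant.

The usual ways to reduce the factor $n^2$ are to reshuffle the order or to optimize it. Neither is available under CyCP. The server does choose the step size of each round, and we ask what this freedom is worth. The table gives the best worst-case coefficient of $\alpha^2/(\mu T^2)$ for step sizes in $[0,1/L]$, where $L$ is the smoothness constant. Corollary 1 states the parameter range.

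| Global objective | Best deterministic schedule | Best random schedule |
|---|---|---|
| PL | $\tilde\Theta(\kappa^2n^2)$ | $\Theta(\kappa^2n^2)$ |
| PL and convex | $\tilde\Theta(\kappa^2n^2)$ | $\Theta(\kappa^2+\kappa n^2)$ |
| PL and quadratic | $\tilde\Theta(\kappa^2n^2)$ | $\Theta(\kappa^2)$ |

A cycle creates bias because each group sees the model at a different point of its orbit. Our schedule makes the position on this orbit *independent* of which group is active, although the order never changes. Up to smaller errors, all groups then evaluate their gradients on the same distribution of points.

## 2 Related Work

### 2.1 Client Participation in FL

Block-cyclic data were studied in [3] and general participation patterns in [4]. The CyCP model of [2] has since been used for AUC maximization [5]. Amplified updates and control variates reduce the effect of periodic participation [4, 6], but they change the update and store additional vectors. We keep the update of [2].

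### 2.2 Shuffling-based Methods

With full groups, CyCP is the incremental gradient method run for $K=T/n$ epochs. Safran and Shamir [7] prove an $\Omega(1/K^2)$ lower bound for it. Kim, Cha and Yun [8] prove $\Omega(\kappa\alpha^2/(\mu K^2))$, which matches the upper bound for convex components in [9] up to logarithms. They also prove $\Omega(\kappa^2\alpha^2/(\mu K^2))$ for nonconvex components, and Cha, Lee and Yun [10] prove $\Omega(\kappa^2\alpha^2/(\mu T^2))$ for arbitrary orders. These last two bounds let the heterogeneity grow like $\alpha+\kappa\|\nabla F\|$, which the assumptions of [2] exclude. All four lower bounds assume a constant step size, and extensions to varying step sizes are proposed as future work in [8, 11].

A leading term $1/T^2$ is known when the order can be changed. GraB [12] obtains it by balancing observed gradients. Li [13] obtains $\tilde O(T^{-2}+n^2T^{-3})$ for random reshuffling when the average is strongly convex with Lipschitz Hessian. Like [13], we compare the iterates with a path built from frozen gradients and expand around a centered displacement. There, the random permutation makes the active component nearly independent of the displacement. Here, the step sizes must create this independence.

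### 2.3 Random Step Sizes and Event Chains

Random splitting [14] composes flows in a fixed order for independent random times, and [15] relates splitting methods to reshuffling. Independent random step sizes can also accelerate gradient descent on separable functions [16]. Our step sizes are correlated. They are the holding times of a process modeled on event-chain Monte Carlo [17] and the coordinate sampler [18], with rates chosen so that the directions follow a prescribed cycle. Theorem 2(i) uses the familiar second-order drift of finite steps [10, 19].

## 3 Problem Formulation

**System Model and Objectives.** There are $M$ clients in $n\ge2$ groups of equal size ($n$ is $\overline K$ in [2]). Let $f_i$ be the average loss of group $i$, and let $F=\frac1n\sum_if_i$, with minimum value $F^*$. Training lasts $K$ cycles, or $T=nK$ rounds. In round $t=0,\dots,T-1$, the server samples $N$ clients without replacement from group $i_t=1+(t\bmod n)$. Each takes one gradient step, so

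$$w_{t+1}=w_t-\eta_t\big(\nabla f_{i_t}(w_t)+\xi_t\big),$$

where $\xi_t$ is the sampling error. A *schedule* is a sequence $\eta_t\in[0,1/L]$. A deterministic schedule is fixed before training. A random schedule is drawn before training, independently of the losses and of the client sampling.

**Arcs and Visits.** For $2\le m\le n$, split the groups into consecutive *arcs* $A_1,\dots,A_m$ of size $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Then $q_j=|A_j|/n$ lies in $[1/(2m),2/m]$. A *visit of duration* $\ell$ to an arc gives the step size $m\ell/(nL)$ to each of its groups in turn.

**The Cyclic Event Chain.** Given $r>0$, put

$$h=r/m,\qquad s=r/\sqrt m,\qquad H=rm^2 .$$

On the cube $(-s,s)^m$, define the probability density $\rho(y)=\prod_js^{-1}\cos^2(\pi y_j/(2s))$ and set $U=-\log\rho$. Let $v_j=e_j-\mathbf 1/m$, and define

$$Z_j(y)=\langle\nabla U(y),v_1+\dots+v_j\rangle,\qquad \lambda_j(y)=\frac1h+Z_j(y)-\min_kZ_k(y).$$

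The $v_j$ sum to zero. Hence, with indices modulo $m$,

$$\lambda_j\ge1/h,\qquad \lambda_j-\lambda_{j-1}=\langle\nabla U,v_j\rangle .\tag{1}$$

The chain $(Y(\tau),I(\tau))$ starts from independent $Y(0)\sim\rho$ and $I(0)\sim\mathrm{Unif}[m]$. The point $Y$ moves with velocity $v_I$, and $I$ jumps to $I+1$ at rate $\lambda_I(Y)$. Thus $Y_j$ records how far arc $j$ is ahead of its fair share of time.

**Blocks.** A *block* with parameter $r$ uses a fresh copy of the chain on $[0,H]$. It has three parts.

1. *Entry.* In one cycle, visit each arc $j$ for duration $s+Y_j(0)$.
2. *Middle.* Visit the arcs $I(0),I(0)+1,\dots$ for the successive holding times of $I$ in $[0,H]$. Pad both ends with zero step sizes to fill whole cycles.
3. *Exit.* In one cycle, visit each arc $j$ for duration $s-Y_j(H)$.

Every arc receives the same total duration $\bar H/m$, where $\bar H=H+2ms$.

> **Algorithm 1: Event-chain schedule.** Input: $L,\mu,n,K$. Here $\kappa=L/\mu$, and $c_0\le1/6$ is a small absolute constant.
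>
> 1. Use the step size $1/(nL)$ for $\lceil K/2\rceil$ cycles.
> 2. Put $r_0=12000\kappa/K$. If $r_0>c_0^2$, set all remaining step sizes to zero and stop.
> 3. Put $m=\min\{n,\lfloor r_0^{-1/4}\rfloor\}$. Let $k_0$ be the largest integer with $2^{k_0}r_0m^2\le c_0$.
> 4. For $k=k_0,\dots,0$, draw a *stage* of $\lceil32\kappa/H\rceil$ independent blocks with parameter $r=2^kr_0$.
> 5. If the stages need more than $\lfloor K/2\rfloor$ cycles in total, redraw them all. Otherwise append them and pad with zeros.

## 4 Convergence Analysis

We give the upper bound first and then the lower bounds. The proofs are in Appendices B–D. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 4.1 Assumptions

The following conditions are implied by Assumptions 1–3 of [2], and our hard instances satisfy those assumptions too.

**Assumption 1 (Smoothness).** Every $f_i$ has an $L$-Lipschitz gradient.

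**Assumption 2 (PL).** $\frac12\|\nabla F(w)\|^2\ge\mu(F(w)-F^*)$ for all $w$.

**Assumption 3 (Heterogeneity).** For all $w$ and $i$, $\|\nabla f_i(w)-\nabla F(w)\|\le\alpha$, where $\alpha>0$. Each client's gradient is everywhere within $\gamma$ of its group's gradient.

Given the schedule and the past, $\xi_t$ then has mean zero and second moment at most

$$\sigma^2=\frac{\gamma^2}{N}\cdot\frac{M/n-N}{M/n-1},$$

read as zero when $N=M/n$. We write $\Delta=F(w_0)-F^*$.

### 4.2 Convergence for CyCP with Random Step Sizes

**Theorem 1 (Convergence with the Event-Chain Schedule).** *Under Assumptions 1–3, for every $K\ge1$, Algorithm 1 gives*

$$\mathbb EF(w_T)-F^*\le C\left[\Delta e^{-K/(2\kappa)}+\frac{\kappa\sigma^2}{\mu T}+\frac{\alpha^2}{\mu}\left(\frac{\kappa^2}{T^2}+\Big(\frac\kappa K\Big)^{5/2}+R\right)\right],$$

*where one may take*

- *(a) $R=\kappa^2/K^2$ in general;*
- *(b) $R=\kappa/K^2$ if $F$ is convex;*
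- *(c) $R=Q^2\alpha^2/(\mu^4K^4)$ if $\nabla^2F$ is $Q$-Lipschitz, so that $R=0$ if $F$ is quadratic.*

One schedule serves all three cases, and the extra conditions concern only $F$.

**Convergence Dependence on $n$.** In case (c) with $\sigma=0$, the leading term as $K\to\infty$ is $\kappa^2\alpha^2/(\mu T^2)$. It does not depend on the length of the cycle. If we count cycles instead and let $n$ be large, the error decays like $K^{-5/2}$, below the $K^{-2}$ barrier for constant step sizes [7, 8].

**Convergence Dependence on $\gamma$.** The sampling term in Theorem 1 of [2] is $\tilde O(n\kappa\sigma^2/(\mu T))$. Its factor $n$ leads to the conclusion there that $1<n<M/N$ is costlier than $n=1$. Our bound has no such factor.

### 4.3 Lower Bounds for CyCP with Arbitrary Step Sizes

An *instance* will mean losses and a starting point that satisfy Assumptions 1–3 with $\gamma=0$ and $\Delta\le\alpha^2/\mu$.

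**Theorem 2 (Limits of All Schedules).** *Let $\kappa\ge C$. In each case below there is an instance on $\mathbb R^2$ for which the bound holds for every sequence $\eta_0,\dots,\eta_{T-1}\in[0,1/L]$ and every $t\le T$.*

- *(i) If $T\ge\kappa^2$: $F$ is a $\mu$-strongly convex quadratic, and $F(w_t)-F^*\ge c\kappa^2\alpha^2/(\mu T^2)$.*
- *(ii) If $K\ge\kappa$: $F$ is $\mu$-strongly convex, and $F(w_t)-F^*\ge c\kappa\alpha^2/(\mu K^2)$.*
- *(iii) If $K\ge\kappa$: $F$ is PL, and $F(w_t)-F^*\ge c\kappa^2\alpha^2/(\mu K^2)$.*

The instances do not depend on the step sizes. The bounds therefore cover random schedules and all adaptive rules with values in $[0,1/L]$.

### 4.4 Lower Bound for CyCP with Deterministic Step Sizes

**Theorem 3 (Randomness Is Necessary).** *Let $\kappa\ge C\log T$ and $K\ge\kappa^2$. For every deterministic schedule there is an instance of dimension $O(\log T)$, with $F$ a $\mu$-strongly convex quadratic, such that for all $t\le T$,*

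$$F(w_t)-F^*\ge\frac{c}{\log^7T}\cdot\frac{\kappa^2\alpha^2}{\mu K^2}.$$

In Theorems 2(i) and 3, the group losses themselves are not quadratic.

**Corollary 1 (Optimal Rates).** *Let $\kappa\ge C\log T$ and $K\ge\max\{\kappa^2,\kappa n^4\}$. For each class in the table, the infimum over schedules of the supremum over instances of $\mathbb EF(w_T)-F^*$ is $\alpha^2/(\mu T^2)$ times the table entry.*

Indeed, in this range $e^{-K/(2\kappa)}\le C(\kappa/K)^{5/2}\le C\kappa^2/T^2$, so Theorems 1 and 2 give the random column. Theorem 3 gives the deterministic lower bounds. The deterministic upper bounds are Theorem 1 of [2] with one client per group: for $K\ge7\kappa\log(nK^2)$, a constant step size attains $\Delta/(nK^2)+\tilde O(\kappa^2\alpha^2/(\mu K^2))$.

**Why Can a Deterministic Schedule Not Imitate the Chain?** The chain spreads the query points of every group over the same solid cloud. A known sequence of $T$ points cannot fill a cloud of dimension $C\log T$. Lemma D.1 uses the empty space to perturb the group losses so that their average is unchanged but the iterates are pushed away from the optimum.

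## 5 Concluding Remarks

The inter-group term of [2] is optimal for general PL objectives, and nearly optimal for deterministic schedules even on quadratic objectives. Randomness together with regularity of the global objective improves it by as much as $n^2$.

Our results concern one local step per round and step sizes in $[0,1/L]$. We have not optimized constants. We also do not claim that the term $(\kappa/K)^{5/2}$, the sampling term or the power $\log^7T$ is sharp. Shorter runs and several local steps remain to be studied.

## Appendix A: Normalization and Useful Inequalities

Replace $f_i(w)$ by $(L/\alpha^2)f_i(\alpha w/L)$. This replaces $(L,\alpha,\mu,\sigma,Q,\eta_t)$ by $(1,1,1/\kappa,\sigma/\alpha,Q\alpha/L^2,L\eta_t)$. **From now on, $L=\alpha=1$ and $\mu=1/\kappa$.** Multiplying an error by $\alpha^2/L$ restores the original units.

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $O(a)$ for a vector of norm at most $Ca$. We use the following consequence of the PL condition [20, Theorem 2 and its proof]. If $F$ is smooth and $\mu$-PL, and $w^*$ is a minimizer nearest to $w$, then

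$$F(w)-F^*\ge\tfrac\mu2\|w-w^*\|^2.\tag{2}$$

## Appendix B: Proofs for the Random Step Size Case

### B.1 Intermediate Results

The block parameters satisfy

$$h\le r\le ms\le H,\qquad(ms)^2=Hh,\qquad H\le\bar H\le3H.\tag{3}$$

Define

$$g_j=\frac mn\sum_{i\in A_j}\nabla f_i,\qquad b_j=g_j-mq_j\nabla F,\qquad B_wy=\sum_jy_jb_j(w).$$

Then $\frac1m\sum_jg_j=\nabla F$, $\sum_jb_j=0$ and $\|b_j\|\le2$. Each $g_j$ is 2-Lipschitz and each $b_j$ is 4-Lipschitz. The coordinates of $Y\sim\rho$ are independent, centered and bounded by $s$, so

$$\mathbb EB_wY=0,\qquad\|B_wY\|_{L^2}\le2r,\qquad\|(B_w-B_{w'})Y\|_{L^2}\le4r\|w-w'\|.\tag{4}$$

Put $D(w)=\mathbb E\nabla F(w-B_wY)$. By (4), $\|D(w)-\nabla F(w)\|\le2r$.

**Lemma B.1 (The Active Arc Is Independent of the Position).** *For every $\tau$, $(Y(\tau),I(\tau))$ has law $\rho\otimes\mathrm{Unif}[m]$. A block uses at most $15m^2$ cycles in expectation. The sum $V$ of the squared holding times in $[0,H]$ satisfies $\|V\|_{L^2}\le3Hh$.*

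**Lemma B.2 (A Block as a Noisy Step along $D$).** *Let $H\le1/6$, and let a block take $w$ to $w^+$. Put $a=\|\nabla F(w)\|$ and $\varsigma^2=\sigma^2Hr/n$. Then*

$$\|\mathbb Ew^+-w+\bar HD(w)\|\le CH\big(h+H(a+r)+\varsigma\big),\qquad\|w^+-w\|_{L^2}\le C\big(H(a+r)+\varsigma\big).$$

### B.2 Proof of Theorem 1

**Descent in one block.** Put $\mathcal N=h^2+Hr^2+\sigma^2r/n$. Let $\Psi$ be 1-smooth, and suppose that $d=\nabla\Psi(w)$ is within $2r$ of $\nabla F(w)$. Write $D=D(w)$. Smoothness and Lemma B.2 give

$$\begin{aligned}\mathbb E\Psi(w^+)-\Psi(w)\le{}&-\bar H\|d\|^2+CH\|d\|\big(\|d-D\|+h+H(a+r)+\varsigma\big)\\&+CH^2(a+r)^2+C\varsigma^2 .\end{aligned}$$

Use $a\le\|d\|+2r$ and Young's inequality. For $H\le c_0$ with $c_0$ small enough, we obtain

$$\mathbb E\Psi(w^+)\le\Psi(w)-\tfrac H2\|d\|^2+CH\big(\|d-D\|^2+\mathcal N\big).\tag{5}$$

Let $R'(r)$ be $\kappa r^2$, $r^2$ and $\kappa Q^2r^4$ in cases (a), (b) and (c) respectively. Put

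$$\varepsilon(r)=\kappa\mathcal N+R'(r)=\kappa\Big(\frac{r^2}{m^2}+m^2r^3+\frac{\sigma^2r}n\Big)+R'(r).$$

We claim that in each case there is a potential $\Gamma$ with $F-F^*\le\Gamma\le F-F^*+2\varepsilon(r)$ and

$$\mathbb E\Gamma(w^+)\le(1-\mu H/8)\Gamma(w)+C\mu H\varepsilon(r).\tag{6}$$

**Cases (a) and (c).** Take $\Psi=F$ and $\Gamma=F-F^*$. We always have $\|d-D\|\le2r$. In case (c), Taylor's formula and (4) give $\|d-D\|\le2Qr^2$. Now (5) and the PL inequality imply (6).

**Case (b).** Let $\Phi_w(z)=\mathbb EF(z-B_wY)$ and $\Gamma(w)=\Phi_w(w)-F^*$. The function $\Phi_w$ is convex and 1-smooth, and $\nabla\Phi_w(w)=D$. Jensen's inequality, smoothness and (4) give $F\le\Phi_w\le F+2r^2$. By convexity and (2),

$$\Gamma(w)\le2r^2+\|D\|\,\|w-w^*\|\le2r^2+\|D\|\sqrt{2\Gamma(w)/\mu}\le2r^2+\frac{\Gamma(w)}2+\frac{\|D\|^2}\mu .$$

Hence $\|D\|^2\ge\mu\Gamma(w)/2-2\mu r^2$.

We must also account for the change from $\Phi_w$ to $\Phi_{w^+}$. With $B^\theta=(1-\theta)B_w+\theta B_{w'}$, the fact that $Y$ is centered gives

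$$\Phi_w(z)-\Phi_{w'}(z)=\int_0^1\mathbb E\big\langle\nabla F(z-B^\theta Y)-\nabla F(z),\,(B_{w'}-B_w)Y\big\rangle\,d\theta .$$

By (4), this is at most $8r^2\|w'-w\|$ in absolute value. Lemma B.2 and $r\le H$ then give

$$\mathbb E\big[\Phi_{w^+}(w^+)-\Phi_w(w^+)\big]\le Cr^2\big(H(\|D\|+r)+\varsigma\big)\le\tfrac H4\|D\|^2+CH\mathcal N .$$

Adding (5) for $\Psi=\Phi_w$ and using the lower bound on $\|D\|^2$ proves (6).

**The first half of training.** A single round with $\eta\le1$ satisfies

$$\mathbb E[F(w_{t+1})\mid w_t]\le F(w_t)-\tfrac\eta2\|\nabla F(w_t)\|^2+\tfrac\eta2+\tfrac{\eta^2}2\sigma^2 .$$

So after step 1 of Algorithm 1, the expected gap is at most

$$\Delta_1=\Delta e^{-K/(2\kappa)}+\kappa(1+\sigma^2/n).$$

If $r_0>c_0^2$, then $\kappa/K\ge c$ and this already proves the theorem.

**The stages.** Let $r_0\le c_0^2$. Then $m\ge2$ and $r_0m^2\le r_0^{1/2}\le c_0$, so $k_0\ge0$. Every step size in a block is at most $H\le1$.

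First ignore step 5, and run all the stages whatever their length. By (6) and $e^{-4}<1/32$, a stage takes an expected gap $\Delta'$ to at most $\Delta'/32+C\varepsilon(r)$. We have $\varepsilon(2r)\le16\varepsilon(r)$ and $2^{-(k_0+1)}<r_0^{1/2}/c_0$. The final expected gap is therefore at most

$$Cr_0^{5/2}\Delta_1+C\varepsilon(r_0).$$

The choice of $m$ gives $r_0^2/m^2\le r_0^2/n^2+4r_0^{5/2}$ and $m^2r_0^3\le r_0^{5/2}$. Substituting $r_0=12000\kappa/K$ yields the stated bound.

By Lemma B.1, a stage uses at most $(64\kappa/H)\cdot15m^2=960\kappa/r$ cycles in expectation. All the stages together use at most $1920\kappa/r_0\le K/6$. By Markov's inequality, a draw is accepted in step 5 with probability at least $1/2$. The gap is nonnegative, so conditioning on acceptance at most doubles its expectation. ∎

### B.3 Proofs of Intermediate Lemmas

*Proof of Lemma B.1.* By (1), every path with finitely many jumps satisfies

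$$U(Y(\tau))-U(Y(0))=\int_0^\tau(\lambda_I-\lambda_{I-1}).\tag{7}$$

Since $U\to\infty$ at the boundary of the cube, the integrated jump rate diverges on any segment that approaches the boundary. Thus the chain is well defined until its jump times accumulate, if they ever do.

Describe a path on $[0,\tau]$ by its initial state and its finitely many jump times. Write $I^-$ for the index just before a jump. By (7), the density of the path is

$$\frac{\rho(Y(0))}m\,e^{-\int_0^\tau\lambda_I}\prod_{\text{jumps}}\lambda_{I^-}(Y)=\frac{\rho(Y(\tau))}m\left[e^{-\int_0^\tau\lambda_{I-1}}\prod_{\text{jumps}}\lambda_{I^-}(Y)\right].$$

Consider a second process that starts at $(Y(\tau),I(\tau))$, moves with velocity $-v_I$, and jumps from $I$ to $I-1$ at rate $\lambda_{I-1}$. The bracket is the density of the reversed path under that process. Its total mass, over all numbers and times of jumps, is at most one. For fixed indices and jump times, $Y(0)\mapsto Y(\tau)$ is a translation. Hence, on the event that jumps have not accumulated by time $\tau$, the state has density at most $\rho/m$.

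Under $\rho$, the variables $\partial_jU=(\pi/s)\tan(\pi y_j/(2s))$ are independent and centered, with variance $\pi^2/s^2$. Let $S_k$ be their partial sums. Then $Z_k=S_k-(k/m)S_m$, and Doob's inequality gives

$$\mathbb E\max_k|Z_k|\le4\|S_m\|_{L^2}=4\pi/h .$$

Since $\mathbb EZ_j=0$, we get $\mathbb E_\rho\lambda_j\le14/h$. The expected number of jumps before both time $\tau$ and the accumulation time is the integrated mean rate, which is at most $14\tau/h$. So jumps almost surely never accumulate. The density of the state therefore has mass one, and it must equal $\rho/m$.

A block with $J$ jumps uses at most $4+J/m$ cycles. The expectation of this is at most $4+14m^2\le15m^2$.

Finally, $V=\int_0^H\ell(\tau)\,d\tau$, where $\ell(\tau)$ is the length of the holding interval containing $\tau$. As $\lambda_j\ge1/h$, the jump times can be constructed to include a Poisson process of rate $1/h$. Then $\ell(\tau)$ is dominated by a sum of two exponential variables of mean $h$. Thus $\|\ell(\tau)\|_{L^2}\le3h$, and the bound on $V$ follows. ∎

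*Proof of Lemma B.2.* First let $\sigma=0$, and put $G=1+a$. The step sizes in the block sum to $\bar H\le1/2$, and $\|\nabla f_i(w')\|\le G+\|w'-w\|$. By induction, every gradient used has norm at most $2G$. So a visit of duration $\ell$ to arc $j$ moves the model by $-\ell g_j(w')+O(\ell^2G)$, for any $w'$ within $O(\ell G)$ of the visit's starting point.

For $\tau\in[0,H]$, let $w(\tau)$ interpolate linearly between the models at the endpoints of the middle visits. The entry and exit parts each have duration at most $2ms$. By (3),

$$\begin{aligned}
w(0)&=w-\sum_j(s+Y_j(0))g_j(w)+O(HhG),\\
w(\tau)&=w(0)-\int_0^\tau g_{I(\tau')}(w(\tau'))\,d\tau'+O(VG),\\
w^+&=w(H)-\sum_j(s-Y_j(H))g_j(w)+O\big(ms\|w(H)-w\|+HhG\big).
\end{aligned}\tag{8}$$

Since $\sum_jb_j=0$,

$$\sum_j(s+Y_j(0))g_j(w)+\int_0^\tau g_{I(\tau')}(w)\,d\tau'=B_wY(\tau)+O(Ha).$$

Let $\tilde w(\tau)=w-B_wY(\tau)$ and $E=\sup_\tau\|w(\tau)-\tilde w(\tau)\|_{L^2}$, which is finite. The first two lines of (8), with (4) and Lemma B.1, give

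$$E\le2H(E+2r)+CH(a+hG).$$

Hence $E\le CH(a+r)$.

Now add the three lines of (8), and replace $w(\tau')$ by $\tilde w(\tau')$ in the integral. Every arc has total duration $\bar H/m$, and $ms\cdot r\le Hh$. Therefore

$$w^+-w=-\bar H\nabla F(w)-\int_0^H\big[g_{I(\tau)}(\tilde w(\tau))-g_{I(\tau)}(w)\big]d\tau+e,$$

where $\|e\|_{L^2}\le CH(hG+E)\le CH(h+H(a+r))$.

The integral has $L^2$ norm at most $4Hr$, which gives the second claim. Because $I(\tau)$ is uniform and independent of $Y(\tau)$, the mean of the integral is exactly $H(D(w)-\nabla F(w))$. Replacing this $H$ by $\bar H$ costs at most $4msr\le4Hh$, which gives the first claim.

For $\sigma>0$, condition on the schedule. Let $d_t$ be the noisy iterate minus the noiseless one. Then $d_{t+1}-d_t$ is $-\eta_t\xi_t$ plus a vector of norm at most $\eta_t\|d_t\|$. Orthogonality of martingale increments and $\bar H\le1/2$ give

$$\max_t\|d_t\|_{L^2}\le2\sigma\Big(\sum\eta_t^2\Big)^{1/2},\qquad\max_t\|\mathbb Ed_t\|\le2\bar H\sigma\Big(\sum\eta_t^2\Big)^{1/2}.$$

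Finally, $\sum\eta_t^2\le(2m/n)(V+8ms^2)$, whose mean is at most $CHr/n$. Averaging over the schedule gives the terms in $\varsigma$. ∎

## Appendix C: Proofs for the Arbitrary Step Size Case

In Appendices C and D, $\mu$ is below a small absolute constant, and the block notation is no longer used. All clients in a group share one loss. Put $\nu_i=1$ for $i\le\lfloor n/2\rfloor$, and $\nu_i=-\lfloor n/2\rfloor/\lceil n/2\rceil$ otherwise. Then $\sum_i\nu_i=0$ and $\frac12\le|\nu_i|\le1$.

### C.1 Intermediate Results

For $u=(x,y)\in\mathbb R^2$, use polar coordinates $u+e_1=\varrho\,\mathbf n(\theta)$, where $\mathbf n(\theta)=(\cos\theta,\sin\theta)$. Define

$$F_0(u)=\tfrac\mu2(4x^2+y^2),\qquad P(u)=\max_{|\varphi|\le\pi/4}\langle u+e_1,\mathbf n(\varphi)\rangle-1 .$$

The function $P$ is convex and 1-Lipschitz, with $P(0)=0$. Hence $F_0\ge\mu P^2/2$. Where $P>-1$, we have $\nabla P=\mathbf n(\varphi)$, where $\varphi$ is $\theta$ clipped to $[-\pi/4,\pi/4]$. On $\{P>-1/2\}$, this gradient is locally 2-Lipschitz.

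Fix a smooth function $\Theta$ supported in $(-\pi/4,\pi/4)$, with $\Theta'=1$ on $[-1/2,1/2]$. Let $g$ be $\Theta(\theta)$ times a smooth radial cutoff that vanishes near $\varrho=0$ and equals one for $\varrho\ge1/2$. The gradient and Hessian of $g$ are bounded. Fix an absolute constant $\epsilon>0$ so that those of $\epsilon g$ have norm at most $1/4$, and set

$$f_i^0=F_0+\epsilon\nu_ig .$$

These losses average to $F_0$ and satisfy Assumptions 1–3. On $\{P\ge0\}$, $\nabla g$ is orthogonal to $\nabla P$.

**Lemma C.1 (Every Step Drifts Outward).** *There is an absolute constant $c_1\in(0,1]$ with the following property. If $P(u)\ge0$, $\eta\in[0,1]$, $|\zeta|\le1$ and $u'=u-\eta\nabla f_i^0(u)+\eta\zeta\nabla P(u)$, then*

$$P(u')\ge(1-5\mu\eta)P(u)+\eta\zeta+c_1\min\{\eta^2,\mu\eta\}.$$

For the next lemma, some times are designated as *switches*. We write $\#(t,t')$ for the number of switches strictly between $t$ and $t'$.

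**Lemma C.2 (Barrier Crossing).** *Let $x_0,\dots,x_T$ be real numbers with $x_0\ge X>0$. Suppose that $[X/2,X]$ contains disjoint closed intervals, called barriers, each of length $d$ and of total length at least $X/16$. Assume that for some $p>0$:*

1. *if $a\in[X/2,X]$ and $x_t\ge a$, then $x_{t+1}\ge a-d/4$;*
2. *if $x_t,\dots,x_{t'-1}$ lie in one barrier, then $x_{t'}-x_t\ge-d/4-p\,\#(t,t')$;*
3. *there are at most $X/(32p)$ switches.*

*Then $x_t\ge X/2$ for all $t$.*

### C.2 Proof of Theorem 2

**Part (i).** Use the losses $f_i^0$ and start at $(1,0)$, where $P=1$ and the gap is $2\mu$. By Lemma C.1 with $\zeta=0$, $P_t=P(u_t)$ stays nonnegative. Put $X=c_1\kappa^2/(20T)\le c_1/20$. For every $\eta\in[0,1]$,

$$5\mu\eta X-c_1\min\{\eta^2,\mu\eta\}\le\frac{25\mu^2X^2}{4c_1}\le\frac X{2T}.$$

The bound of Lemma C.1 is increasing in $P(u)$. So $\min\{P_t,X\}$ falls by at most $X/(2T)$ per round, and $P_t\ge X/2$ throughout. Hence $F_0(u_t)\ge\mu X^2/8=c\kappa^3/T^2$.

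**The instances for parts (ii) and (iii).** Let $r=\kappa/(2048K)$. Take $\ell=r\sqrt\kappa$ in (ii) and $\ell=r$ in (iii). With $\omega(z)=z^2/(1+z^2)$, define

$$F(x,y)=2\mu x^2+\frac{y^2}8-\frac{r^2}{32}\sin\Big(\frac x\ell\Big)\,\omega\Big(\frac yr\Big),\qquad f_i=F-\nu_iy .$$

Assumption 3 is immediate. We have $0\le\omega\le\min\{1,z^2,|z|/2\}$, $|\omega'|\le\min\{1,2|z|\}$ and $|\omega''|\le2$. The Hessian of the last term of $F$ therefore lies between $\pm\frac3{32}\operatorname{diag}(r^2/\ell^2,1)$. So $F$ is 1-smooth, and in (ii) it is $\mu$-strongly convex. The same estimates give

$$2\mu x^2\le F\le2\mu x^2+\frac{y^2}4,\qquad\partial_yF=ky\ \text{ with }k=k(x,y)\in\big[\tfrac18,\tfrac12\big],\qquad|\partial_xF-4\mu x|\le|\partial_yF| .$$

Hence $F^*=0$ and $F\le(\frac1{4\mu}+16)\|\nabla F\|^2\le\|\nabla F\|^2/(2\mu)$. This is the PL condition.

**Barriers.** Put

$$\beta=\frac{r^2}{32\ell},\qquad X=\frac{\kappa\beta}{400},\qquad G=4\mu X=\frac\beta{100}.$$

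Start at $(X,0)$, where the gap is $2\mu X^2\le\kappa$. In (ii) we have $X\le\ell$, and we use the single barrier $[X/2,X]$. In (iii) we use all intervals $[2\pi jr,(2\pi j+1)r]$, $j\in\mathbb Z$, contained in $[X/2,X]$. For large $\kappa$, in both cases the total length is at least $X/16$, the length $d$ is at least $8\beta$, and $\cos(x/\ell)\ge1/2$ on the barriers.

A switch is a round $t$ at which $\nu_{i_t}$ changes sign. There are fewer than $2K$ switches. The updates are

$$x_{t+1}=x_t+\eta_t\big(-4\mu x_t+\beta\cos(x_t/\ell)\,\omega(y_t/r)\big),\qquad y_{t+1}=y_t+\eta_t(\nu_{i_t}-ky_t).$$

Condition 1 of Lemma C.2 holds because $G+\beta\le d/4$. By induction $|y_t|\le8$, so $|y_{t+1}-y_t|\le5\eta_t$.

**The cost of a crossing.** Put $W_t(y)=4G\,|y+r\operatorname{sgn}\nu_{i_t}|$. Suppose that $x_t$ lies in a barrier.

- If $|y_t|<r$, then $y$ moves by at least $\eta_t/4$ in the direction $\operatorname{sgn}\nu_{i_t}$. So $W_t$ rises by at least $G\eta_t$, while $x$ falls by at most $G\eta_t$.
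- If $|y_t|\ge r$, then $x$ rises by at least $(\beta/4-G)\eta_t=24G\eta_t$, while $W_t$ falls by at most $20G\eta_t$.

In both cases, $x_{t+1}+W_t(y_{t+1})\ge x_t+W_t(y_t)$. The function $W_t$ changes only at switches, and then by at most $8Gr$. On $[-8,8]$ it takes values in $[0,36G]$, and $36G\le d/4$. Summing gives condition 2 with $p=8Gr$. Condition 3 holds because $X/(32p)=\kappa/(1024r)=2K$.

By Lemma C.2, $F(w_t)\ge\mu X^2/2$ for all $t$. This equals $c\kappa^2/K^2$ in (ii) and $c\kappa^3/K^2$ in (iii). Restoring units proves all three parts. ∎

### C.3 Proofs of Intermediate Lemmas

*Proof of Lemma C.1.* Write $P=P(u)$ and $\nabla P(u)=\mathbf n(\varphi)$. We first show that $y\sin\varphi\ge\sin^2\varphi$. If $\varphi=\theta$, this follows from $\varrho\ge1$. Otherwise $|y|\ge x+1$ and $x+1+|y|\ge\sqrt2$, so $|y|\ge1/\sqrt2=|\sin\varphi|$, and $y$ has the sign of $\varphi$.

Also $4(1-\cos\varphi)\le\frac52\sin^2\varphi$ for $|\varphi|\le\pi/4$. Thus

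$$\langle\nabla P,\nabla F_0\rangle=\mu\big(4P+4(1-\cos\varphi)-3y\sin\varphi\big)\le4\mu P-\tfrac\mu2\sin^2\varphi .$$

By convexity of $P$ and orthogonality of $\nabla g$ and $\nabla P$,

$$P(u')\ge\Lambda:=P+\langle\nabla P,u'-u\rangle\ge(1-4\mu\eta)P+\eta\zeta+\tfrac{\mu\eta}2\sin^2\varphi .$$

This proves the lemma if $P\ge1$ or $|\varphi|\ge1/2$.

In the remaining case, $\varphi=\theta\in(-\frac12,\frac12)$, $\varrho\in[1,2]$ and $\|\nabla F_0(u)\|\le12\mu$. Write

$$u'+e_1=(\Lambda+1)\,\mathbf n(\theta)+B\,\mathbf n(\theta+\pi/2).$$

Here $|\Lambda+1|\le4$ and $1\ge|B|\ge\eta(\epsilon/4-12\mu)\ge\epsilon\eta/8$. The angle $\theta+B/8$ is admissible in the definition of $P$, so

$$P(u')+1\ge(\Lambda+1)\cos(B/8)+B\sin(B/8)\ge\Lambda+1+B^2/32 .$$

This gives the required gain of order $\eta^2$. ∎

*Proof of Lemma C.2.* Suppose that the sequence falls below $X/2$. For a barrier $[a,a+d]$, let $t'$ be the first time with $x_{t'}<a$. Let $t-1$ be the last earlier time with $x_{t-1}\ge a+d$. Condition 1 gives $x_t\ge a+3d/4$, so $t<t'$. The points $x_t,\dots,x_{t'-1}$ lie in the barrier, and condition 2 gives $p\,\#(t,t')>d/2$.

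The time intervals $[t,t')$ of different barriers are disjoint. Summing over barriers gives more than $X/(32p)$ switches, contrary to condition 3. ∎

## Appendix D: Proofs for the Deterministic Step Size Case

Fix the schedule. Let $k$ be the least integer with $2^k>(T+1)^2$, and put $m=2k=\Theta(\log T)$. If $n<m$, Theorem 2(i) already implies Theorem 3. So assume $n\ge m$, and form $m$ arcs with fractions $q=(q_1,\dots,q_m)$.

Let $j_t$ be the arc of round $t$. A switch is now a round at which $j_t$ changes, so there are fewer than $mK$ switches. Define a reference path in the simplex of $\mathbb R^m$ by

$$\bar z_0=q,\qquad\bar z_{t+1}=\bar z_t-\tfrac{\eta_t}4(\bar z_t-e_{j_t}).$$

### D.1 Intermediate Results

**Lemma D.1 (Forces That Cancel on Average but Not along the Path).** *For $0<\delta\le1/k$, there are smooth functions $\phi_1,\dots,\phi_m$ on $\mathbb R^m$ with*

$$\sum_jq_j\phi_j=0,\qquad|\phi_j|\le3m,\qquad\|\nabla\phi_j\|\le\frac{Cm}\delta,\qquad\|\nabla^2\phi_j\|\le\frac{Cm^{3/2}}{\delta^2},$$

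*such that on every interval $\mathcal I$ of rounds with $j_t\equiv j$,*

$$\sum_{t\in\mathcal I}\eta_t\phi_j(\bar z_t)\ge\frac12\sum_{t\in\mathcal I}\eta_t-2m\delta-Cm\sum_{t\in\mathcal I}\min\{\eta_t,\eta_t^2/\delta\}.$$

### D.2 Proof of Theorem 3

**The instance.** Let $b>0$ be a small absolute constant, and put

$$\delta=\frac\kappa{1280m^2K},\qquad d=\frac\delta{\sqrt m},\qquad\beta=\frac{bd}m,\qquad X=\frac{\kappa\beta}{20}.$$

Since $K\ge\kappa^2$, we have $\delta\le\min\{\mu,1/k\}$ and $X\le1$.

Fix a smooth function $\psi_1$ on $\mathbb R$ that vanishes on $(-\infty,0]$ and has $\psi_1'=1$ on $[4l,4l+1]$ for all integers $l\ge1$. Choose it so that $\psi_1$, $\psi_1'$ and $\psi_1''$ are bounded. Put $\psi(x)=d\,\psi_1(x/d)$. For $i\in A_j$ and $(u,z)\in\mathbb R^2\times\mathbb R^m$, define

$$f_i(u,z)=f_i^0(u)+\tfrac18\|z-e_j\|^2-\beta\,\psi(P(u))\,\phi_j(z).$$

The last term averages to zero. Up to a constant, $F$ is therefore the $\mu$-strongly convex quadratic $F_0(u)+\frac18\|z-q\|^2$.

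The last term vanishes where $P\le0$. Its gradient has norm at most $C\beta m\le Cb$. The gradient is locally, and hence globally, Lipschitz with constant at most

$$C\beta\Big(\frac md+m+\frac m\delta+\frac{dm^{3/2}}{\delta^2}\Big)\le Cb .$$

For small $b$, each $f_i$ is thus 1-smooth, and $\|\nabla f_i-\nabla F\|\le\frac14+\frac{\sqrt2}4+Cb\le1$. Start at $u_0=(1,0)$ and $z_0=q$, where the gap is $2\mu$.

**The iterates follow the reference path.** We have

$$\|z_{t+1}-\bar z_{t+1}\|\le(1-\eta_t/4)\|z_t-\bar z_t\|+C\eta_t\beta dm/\delta .$$

Hence $\|z_t-\bar z_t\|\le C\beta dm/\delta$ for all $t$. It follows that

$$|\phi_j(z_t)-\phi_j(\bar z_t)|\le C\beta dm^2/\delta^2=Cb\le\tfrac14 .\tag{9}$$

**Barriers.** We apply Lemma C.2 to $P_t=P(u_t)$, which starts at $1\ge X$. The barriers are the intervals $[4ld,(4l+1)d]$ contained in $[X/2,X]$. The ratio $X/d=b\kappa/(20m)$ is large when $\kappa\ge C\log T$, with $C$ chosen after $b$. So the barriers have total length at least $X/16$.

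The update of $u$ has the form in Lemma C.1, with $\zeta=\beta\psi'(P_t)\phi_{j_t}(z_t)$ and $|\zeta|\le Cbd$. Since $5\mu X=\beta/4$, condition 1 holds for small $b$.

Inside a barrier, $\psi'=1$. Lemma C.1 and (9) then give

$$P_{t+1}-P_t\ge\beta\eta_t\big(\phi_{j_t}(\bar z_t)-\tfrac12\big)+c_1\min\{\eta_t^2,\mu\eta_t\}.$$

Sum this over a stay in one barrier, and apply Lemma D.1 between consecutive switches. Because $\beta m\le b\delta$ and $\delta\le\mu$, for small $b$ we have

$$C\beta m\min\{\eta_t,\eta_t^2/\delta\}\le c_1\min\{\mu\eta_t,\eta_t^2\}.$$

Therefore $P_{t'}-P_t\ge-p\,(\#(t,t')+1)$, where $p=2\beta m\delta\le d/4$. This is condition 2. Condition 3 holds because $X/(32p)=\kappa/(1280m\delta)=mK$.

We conclude that $P_t\ge X/2$ for all $t$. Hence

$$F(w_t)-F^*\ge\frac{\mu X^2}8=\frac{c\,\kappa^3}{m^7K^2}.$$

Restoring units proves the theorem. ∎

### D.3 Proof of the Intermediate Lemma

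*Proof of Lemma D.1.* Let $S=\{\bar z_0,\dots,\bar z_T\}$, and let $\Psi_j^\tau(z)=e_j+e^{-\tau/4}(z-e_j)$ be the flow toward $e_j$.

**A composition of flows that moves $S$ off itself.** Consider the $2^k$ words $a=(a_1,\dots,a_k)$ with $a_l\in\{2l-1,2l\}$. The map $\Psi_a=\Psi_{a_1}^\delta\circ\dots\circ\Psi_{a_k}^\delta$ is

$$\Psi_a(z)=e^{-k\delta/4}z+(e^{\delta/4}-1)\sum_{l=1}^ke^{-l\delta/4}e_{a_l}.$$

The images of one point under two different words are at distance at least $\sqrt2e^{-1/4}\delta/4>\delta/4$. So each pair $(z,z')\in S^2$ satisfies $\|\Psi_a(z)-z'\|\le\delta/8$ for at most one word. As $2^k>|S|^2$, some word has $\operatorname{dist}(\Psi_a(S),S)>\delta/8$. Fix such a word.

**The functions.** Let $W$ be a centered Gaussian vector with covariance $\delta^2/(1024m)$ times the identity, so that $\mathbb E\|W\|\le\delta/32$. Define

$$\chi_0(z)=\mathbb E\Big(1-\frac8\delta\operatorname{dist}(z+W,S)\Big)_+,\qquad\chi_l=\chi_{l-1}\circ\Psi_{a_l}^\delta\quad(1\le l\le k).$$

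The function $\chi_0$ is a Gaussian smoothing of an $(8/\delta)$-Lipschitz function, and the flows are affine contractions. Hence every $\chi_l$ takes values in $[0,1]$, with $\|\nabla\chi_l\|\le8/\delta$ and $\|\nabla^2\chi_l\|\le C\sqrt m/\delta^2$. Moreover, $\chi_0\ge3/4$ on $S$ and $\chi_0\le1/4$ on $\Psi_a(S)$. Since $\chi_k=\chi_0\circ\Psi_a$,

$$\chi_0-\chi_k\ge\tfrac12\quad\text{on }S.\tag{10}$$

Put $D_{a_l}=\chi_{l-1}-\chi_l$, and put $D_j=0$ if $j$ does not occur in the word. Define

$$\phi_j=\chi_0-\chi_k-D_j/q_j .$$

The $D_j$ sum to $\chi_0-\chi_k$, so $\sum_jq_j\phi_j=0$. The bounds on $\phi_j$ and its derivatives follow from $1/q_j\le2m$.

**The sum over an interval.** If $D_j=0$, then (10) gives the claim. Otherwise let $j=a_l$. For $t\in\mathcal I$, we have $\bar z_{t+1}=\Psi_j^{\tilde\eta_t}(\bar z_t)$, where

$$\tilde\eta_t=-4\log(1-\eta_t/4)\in[\eta_t,\eta_t+\eta_t^2].$$

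The flow has speed at most one on the simplex. Therefore

$$\Big|\eta_tD_j(\bar z_t)-\int_0^{\tilde\eta_t}D_j(\Psi_j^\tau\bar z_t)\,d\tau\Big|\le C\min\{\eta_t,\eta_t^2/\delta\}.$$

Let $t_0$ be the first round of $\mathcal I$. Put $\Lambda=\sum_{t\in\mathcal I}\tilde\eta_t$ and $\chi(\tau)=\chi_{l-1}(\Psi_j^\tau\bar z_{t_0})\in[0,1]$. The integrals above add up to

$$\int_0^\Lambda\big[\chi(\tau)-\chi(\tau+\delta)\big]d\tau=\int_0^\delta\chi-\int_\Lambda^{\Lambda+\delta}\chi\le\delta .$$

Combining this with (10) and $1/q_j\le2m$ proves the lemma. ∎
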